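# The Global–Local Selection Boundary, up to Logarithms, for Spatially Varying Coefficient Quantile Regression on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatially varying coefficient quantile regression is used to decide which effects are global and which vary over space. We determine, up to powers of $\log n$ and on every weighted graph with $n$ sites, how much a coefficient must vary before this decision can be made reliably.

The model has one independent observation per site and a fixed number $p\ge2$ of bounded, nondegenerate covariates. The coefficient fields are bounded and have Laplacian energy at most a known $S$. The error densities are bounded, bounded below on a fixed interval, and Hölder of known order $\gamma\in[0,1]$. Design and error laws are otherwise unknown and may differ at every site. No error moments are required.

One plus the squared minimax separation radius is, up to logarithms, a sum of two terms. The first is the Gaussian detection radius, which depends on the Laplacian spectrum. The second is a weighted packing number of sets with small Dirichlet eigenvalue, and the spectrum does not determine it. A multiscale bias correction of geographically weighted quantile regression attains the boundary. On planar lattice-like graphs with $S=1$, the detectable root mean square deviation is $n^{-1/3}+n^{-(1+\gamma)/4}$, up to logarithms. For $\gamma=0$, testing one coefficient is, up to logarithms, as hard as estimating all of them, on every graph.

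## 1. Introduction

A regression with spatially varying coefficients is easier to interpret once we know which coefficients do not vary. Geographically weighted regression [1] and its quantile version [2] let every coefficient move. Mixed models [3] require a decision about which ones to hold fixed.

Hou, Meng and Tian [4] proposed making this decision within a quantile regression on a graph. They write each coefficient as a global level plus a deviation, smooth the deviation with a Laplacian penalty, and remove it with a group penalty. Their selection theorem is stated under a signal condition that allows the Euclidean norm of a deviation to tend to zero. A basic question remains. On a given graph, how large must a deviation be before any method can detect it?

For one smooth signal in Gaussian noise the answer is classical [5, 6], and detection is easier than estimation. With one derivative in the plane, the respective rates are $n^{-1/3}$ and $n^{-1/4}$; see [7] for neighborhood graphs. Gaussian detection rates are also attained in varying-coefficient mean regression [8], and in median regression with a parametric null [9]. For varying-coefficient quantile regression there are constancy tests [10, 11] and minimax estimation rates [12]. Separation rates for quantile instrumental-variable models are studied in [13].

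We know of no matching bounds for the global–local problem in quantile regression on a general graph. The difficulty is that the null hypothesis leaves the other coefficient fields unknown. They enter the quantile score nonlinearly, through densities that may differ at every site.

We show that the squared separation radius is, up to logarithmic factors and an additive constant,

$$
\max_{k}\min\Big\{\sqrt k,\frac S{\mu_k}\Big\}
\;+\;
\max\Big\{\sum_a|B_a|^{-\gamma}:\ B_a\text{ disjoint},\ \sum_a\lambda(B_a)\le S\Big\}.
$$

Here $\mu_k$ are the Laplacian eigenvalues and $\lambda(B)$ is the Dirichlet eigenvalue of a set of sites. The result holds under the independence, boundedness and density conditions of Section 4, with $S$ and $\gamma\in[0,1]$ known. Nothing is assumed about the graph. The main step is an estimator of the whole coefficient matrix whose error is sub-Gaussian noise plus a remainder controlled by the second term.

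Several ingredients have precedents:

- Extracting small sets from a heat kernel follows [14, 15], and disjoint low-energy functions are central to [16].
- The pilot estimator uses Lepski's rule [17].
- Correcting bias with independent subsamples is in the spirit of [18, 19].
- The lower bound uses moment matching, as in [20]. The obstruction it captures is related to incidental parameter bias in panel quantile regression [21].

Section 2 describes the model and Section 3 the procedure. Section 4 states the theory, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the appendix.

## 2. Model

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Fix $\tau\in(0,1)$, and put $\psi_\tau(x)=\tau-\mathbf 1\{x<0\}$, $\rho_\tau(x)=x\psi_\tau(x)$ and $\ell=\lceil\log n\rceil$, where $n\ge2$.

### 2.1. Data and decomposition

At each site $i=1,\dots,n$ we observe $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, with conditional quantile

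$$
Q_\tau(Y_i\mid X_i)=X_i^\top\beta(i).
$$

The $n\times p$ matrix $\beta$ has rows $\beta(i)$ and columns

$$
\beta_j=\beta_{G,j}\mathbf 1+\delta_j,\qquad \mathbf 1^\top\delta_j=0 .
$$

Coefficient $j$ is *global* if $\delta_j=0$ and *local* otherwise. An intercept, or a covariate known to be global, is simply one of the $p$ columns.

### 2.2. The graph and two measures of its complexity

Let $A$ be any symmetric nonnegative weight matrix. The graph need not be connected. Set

$$
L=\operatorname{diag}(A\mathbf 1)-A,\qquad \mathcal E(f)=f^\top Lf=\sum_{i<k}A_{ik}(f_i-f_k)^2 .
$$

We use $L$ because it annihilates constants. On a regular graph it is a multiple of the normalized Laplacian used in [4].

Let $0=\mu_1\le\dots\le\mu_n$ be the eigenvalues of $L$, with orthonormal eigenvectors $\phi_k$ and with $\phi_1$ constant. For a nonempty set $B$ of sites, let

$$
\lambda(B)=\min\{\mathcal E(u):\ \|u\|=1,\ u=0\text{ outside }B\}.
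$$

Given $S>0$ and $\gamma\in[0,1]$, define

$$
\mathcal D=\max_{1\le k\le n}\min\Big\{\sqrt k,\frac S{\mu_k}\Big\},\qquad
\mathcal N_\gamma=\max\Big\{\sum_a|B_a|^{-\gamma}:\ \sum_a\lambda(B_a)\le S\Big\}.
$$

The second maximum is over families of disjoint nonempty sets. We take $S/0=\infty$, so $\mathcal D\ge1$.

The quantity $\mathcal N_\gamma$ has a simple interpretation. On a set $B$, a nuisance field can carry a bump of height about $|B|^{-1/2}$ at energy cost $\lambda(B)$, and the data cannot resolve its height. A density that is only $\gamma$-Hölder turns this into an uncertainty of $|B|^{-(1+\gamma)/2}$ in the tested coefficient. The squared norm of that uncertainty is $|B|^{-\gamma}$.

## 3. Estimation and Algorithms

The inputs are $S$, $\gamma$ and a curvature constant $\kappa>0$ specified in Section 4. We use levels $s=0,\dots,\bar s$, with

$$
m_s=\ell^{\,s},\qquad a_s=\ell^3m_s^{-1/2},
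$$

where $n\ge3$ and $\bar s$ is the first level with $m_s>2n$.

### Geographical weights

For a set $U$ of sites, let $L_U$ be the principal submatrix of $L$ on the complement of $U$. We extend $e^{-tL_U}$ by zero to all sites, and write $\mathbf e_i$ for the $i$th coordinate vector.

Put $W_0=I$. Given $r\ge1$ and $m=m_s$ with $s\ge1$, put

$$
q=\lceil r(4m)^\gamma\rceil,\qquad t=2q(\log m)/S,
$$

and construct $W_s$ as follows.

1. Start with $U=\varnothing$.
2. While some $f=e^{-tL_U}\mathbf e_i$ has $\|f\|^2>1/m$, add to $U$ the set $B=\{k:f_k>\|f\|/(4\sqrt m)\}$.
3. Return $W_s=e^{-2tL_U}$.

Call $r$ *admissible* if, at every level $s\ge1$, step 2 is executed fewer than $q$ times. We use the least admissible $r\in\{1,2,4,\dots\}$. By Lemma 1, $r\le\max\{1,2\mathcal N_\gamma\}$. Thus $\mathcal N_\gamma$ never has to be computed.

Assign the sites independently and uniformly to $4\ell+1$ folds. For a fold $I$, set

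$$
w_s^I(v,i)=(4\ell+1)\,W_s(v,i)\,\mathbf 1\{i\in I\}.
$$

### A pilot fit

Reserve one fold $I_0$. At each site $v$ and level $s$, compute

$$
\tilde\theta_s(v)\in\arg\min_{\|\theta\|_1\le1}\ \sum_iw_s^{I_0}(v,i)\,\rho_\tau(Y_i-X_i^\top\theta).
$$

Let $\tilde\beta(v)=\tilde\theta_s(v)$ for the largest $s$ such that

$$
\|\tilde\theta_s(v)-\tilde\theta_{s'}(v)\|\le2\ell^2m_{s'}^{-1/2}\quad\text{for all }s'\le s .
$$

### Multiscale correction

Call level $s$ *active* if $m_s^\gamma\ge\ell^{10}$. Give each active level two unused folds $I_s$ and $I_s'$. Fix a site $v$, and put

$$
\tilde\varepsilon_i=Y_i-X_i^\top\tilde\beta(v),\qquad
H_{i,s}=\frac{\mathbf 1\{|\tilde\varepsilon_i|\le a_s\}}{2a_s}\,X_iX_i^\top .
$$

Going down through the active levels from $\bar s$, compute

$$
\begin{aligned}
g_s&=\sum_iw_s^{I_s}(v,i)\Big\{X_i\psi_\tau(\tilde\varepsilon_i)-\sum_{s'>s}H_{i,s'}d_{s'}\Big\},\\
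M_s&=\operatorname{Inv}\Big(\sum_iw_s^{I_s'}(v,i)H_{i,s}\Big),\qquad
d_s=M_s\operatorname{clip}_{a_s}(g_s).
\end{aligned}
$$

Here $\operatorname{clip}_a$ is projection onto the Euclidean ball of radius $a$. The map $\operatorname{Inv}$ replaces each eigenvalue $x$ by $1/\max\{x,\kappa\}$. The estimator is

$$
\hat\beta(v)=\tilde\beta(v)+\sum_{s\text{ active}}d_s .
$$

Two features control its bias. The quantile score is always evaluated at the pilot, so the noise in the increments never passes through $\psi_\tau$. Also, each increment $d_{s'}$ keeps its own bandwidth $a_{s'}$ at all later steps.

### The selection rule

Run the correction twice, with the same pilot and disjoint folds, to obtain $\hat\beta^{(1)}$ and $\hat\beta^{(2)}$. Let $k_*$ be the largest $k$ with $\mu_k\sqrt k\le S$. Let $\Pi$ be the projection onto the span of $\phi_2,\dots,\phi_{k_*}$. Declare coefficient $j$ local if

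$$
T_j=\big\langle\Pi\hat\beta_j^{(1)},\Pi\hat\beta_j^{(2)}\big\rangle>\ell^{21}(r+\mathcal D).\tag{1}
$$

The procedure uses polynomially many eigendecompositions, matrix operations and linear programs.

## 4. Minimax Theory

**Assumption 1 (Design).** The pairs $(X_i,Y_i)$ are independent, and $p\ge2$ is fixed. For every $i$, $\|X_i\|_\infty\le1$ and $\mathrm E X_iX_i^\top\succeq c_XI$.

**Assumption 2 (Errors).** The error $\varepsilon_i=Y_i-X_i^\top\beta(i)$ satisfies $\Pr(\varepsilon_i\le0\mid X_i)=\tau$. It has a conditional density $f_i(\cdot\mid x)\le C_f$ that is at least $c_f$ on $[-2,2]$, and

$$
|f_i(y\mid x)-f_i(y'\mid x)|\le C_f|y-y'|^\gamma .
$$

**Assumption 3 (Coefficients).** For every $i$, $\|\beta(i)\|_1\le1$. Moreover, $\sum_j\mathcal E(\beta_j)\le S$.

The bounds equal to one are a choice of units. We take $0<c_X\le1$, $C_f\ge1$ and $0<c_f\le\min\{\tau,1-\tau\}/8$, and we set $\kappa=c_Xc_f/8$. For suitable constants, Assumption 2 covers Cauchy, contaminated normal and heteroskedastic $t$ errors. When $\gamma=0$, the Hölder condition adds nothing to boundedness.

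Let $R_*$ be the infimum of the $R>0$ for which some possibly randomized test satisfies

$$
\sup_{\delta_1=0}\Pr(\text{reject})+\sup_{\|\delta_1\|^2\ge R}\Pr(\text{accept})\le\tfrac12 .
$$

Both suprema are over laws satisfying Assumptions 1–3, and an empty supremum is zero. The constants $c,C,n_0$ below depend only on $p,\tau,c_X,c_f,C_f$. In particular, they do not depend on the graph, $S$ or $\gamma$.

### The selection boundary

**Theorem 1.** *For every weighted graph, every $S>0$ and every $\gamma\in[0,1]$, the following hold.*

*(i) The separation radius satisfies*

$$
c\,\ell^{-4}(\mathcal D+\mathcal N_\gamma)\le1+R_*\le C\,\ell^{21}(\mathcal D+\mathcal N_\gamma).
$$

*(ii) Suppose Assumptions 1–3 hold and $n\ge n_0$. With probability at least $1-1/n$, rule (1) declares global every $j$ with $\delta_j=0$, and declares local every $j$ with $\|\delta_j\|^2\ge10\,\ell^{21}(\mathcal D+\mathcal N_\gamma)$.*

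### A nearly unbiased estimator

Let $\mathcal F$ be the $\sigma$-field generated by the fold labels and the observations in $I_0$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $n\ge n_0$. There are an event $\mathcal G\in\mathcal F$ with $\Pr(\mathcal G)\ge1-n^{-2}$ and a decomposition $\hat\beta=\beta+e+\zeta$ such that, on $\mathcal G$,*

$$
\|e\|^2\le C\ell^{20}r\le2C\ell^{20}(1+\mathcal N_\gamma),
$$

$$
\mathrm E\big[\exp\langle u,\zeta\rangle\mid\mathcal F\big]\le\exp(C\ell^5\|u\|^2)\quad\text{for all }u\in\mathbb R^{n\times p}.
$$

*If $\gamma=0$, then $\zeta=0$.*

**Remark.** The lower bound in Theorem 1 uses a known design and continuous densities. Its $\mathcal N_\gamma$ term holds even when $\beta_1$ is known to be either zero or one specified vector. Correlating an estimator with that vector gives a test. Hence the bound on $\|e\|^2$, with the stated noise bound, is sharp up to logarithms once $\mathcal N_\gamma$ exceeds a power of $\ell$.

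Let $R_{\rm est}$ be the infimum of the $R$ for which some estimator $\check\beta$ satisfies $\|\check\beta-\beta\|^2\le R$ with probability at least $3/4$, uniformly under Assumptions 1–3.

**Corollary 3.** *If $\gamma=0$, then on every graph $R_*\le4R_{\rm est}$ and $R_{\rm est}\le C\ell^{24}(1+R_*)$.*

## 5. Examples

### 5.1. Lattices and irregular designs

Call a graph *lattice-like in dimension $d$* if its sites can be divided into cells indexed by $\{1,\dots,N\}^d$ so that, for a fixed constant $C_0$:

- every cell has between $M$ and $C_0M$ sites, for some $1\le M\le C_0\ell$;
- two sites in the same cell or in adjacent cells are joined with weight at least $1/C_0$;
- all weights are at most $C_0$, and edges join only cells within distance $C_0$.

Grids are lattice-like. So, with probability tending to one, are $k$-nearest-neighbor graphs with weights bounded above and below, when $k$ is a large constant multiple of $\log n$ and the locations are independent with a density bounded above and below on $[0,1]^d$. This follows from a Chernoff bound for the counts in cubes whose volume is a large multiple of $(\log n)/n$.

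Up to logarithms, a fixed smooth nonconstant surface has energy of order $n^{1-2/d}$ on such graphs.

**Corollary 4.** *On a lattice-like graph with $S=n^{1-2/d}$, the root mean square separation $\{(1+R_*)/n\}^{1/2}$ equals*

$$
n^{-2/(d+4)}+n^{-(1+\gamma)/(d+2)}+n^{-1/d},
$$

*up to powers of $\log n$ and constants that may also depend on $d$ and $C_0$.*

In the plane, the Gaussian exponent $1/3$ is therefore attainable exactly when $\gamma\ge1/3$. The error condition in [4] asks for continuity without a modulus. Under bounded energy and that level of regularity, a uniform selection guarantee on these planar graphs requires $\|\delta_j\|$ to be at least $n^{1/4}$, up to logarithms.

### 5.2. The spectrum does not determine the boundary

Let $n=k^2$, $S=1$ and $\gamma=1$. The first graph consists of $k-1$ isolated sites and one clique. The second consists of $k$ cliques of size $k$. In a clique of size $m$, give each edge weight $4/m$.

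Both Laplacians have eigenvalue $0$ with multiplicity $k$, and all other eigenvalues equal $4$. Thus $\mathcal D=n^{1/4}$ for both.

A set with $\lambda(B)\le1$ must contain an isolated site or three quarters of a clique. Hence $k-1\le\mathcal N_1\le k$ for the first graph, while $\mathcal N_1\le4/3$ for the second. Up to logarithms, $R_*$ is $n^{1/2}$ on the first graph and $n^{1/4}$ on the second.

## 6. Discussion

Under Assumptions 1–3, two obstacles determine the global–local boundary up to logarithms. The first is noise spread over the smooth directions of the graph. The second is bias from nuisance fields on small, weakly attached sets of sites. Theorem 2 isolates the second obstacle. It also gives simultaneous error bounds for polynomially many prespecified contrasts, such as regional averages, and these bounds remain valid after selection.

The results have limits. The logarithmic powers are not optimized, and the threshold in (1) is too conservative for practical use. The procedure needs $S$ and $\gamma$. Some bound on $S$ is unavoidable, since $\mathcal N_\gamma=n$ for large $S$. We do not treat $\gamma>1$, dependent observations or growing $p$. We also do not treat a tested coefficient that is much smoother than the nuisance fields.

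## Appendix A. Proofs of Theorems

We assume $n\ge n_0$ throughout. In particular, there are at most $\ell$ levels, $m_{\bar s}\le2n\ell$, and fixed constants are negligible compared with $\sqrt\ell$. For $n<n_0$, Theorem 1(i) and the second inequality of Corollary 3 follow by adjusting constants, because $R_*$, $R_{\rm est}$, $\mathcal D$ and $\mathcal N_\gamma$ are all at most $n$.

Besides Hoeffding's inequality, we use the bounded differences inequality [22]. If changing the $i$th of several independent inputs changes $\Phi$ by at most $c_i$, then

$$
\mathrm E\exp(\Phi-\mathrm E\Phi)\le\exp\Big(\sum_ic_i^2/8\Big).\tag{A.1}
$$

### A.1. The weights

**Lemma 1.** *Every $r\ge1$ with $r>\mathcal N_\gamma$ is admissible. For admissible $r$ and $s\ge1$, the matrix $W=W_s$ is symmetric and nonnegative. Its row sums are at most $1$ and its entries are at most $1/m$, where $m=m_s$. Moreover, under Assumption 3,*

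$$
\sum_v\Big(1-\sum_iW(v,i)\Big)\le C\ell\,r\,m^{1+\gamma},\qquad
\sum_{v,i}W(v,i)\|\beta(i)-\beta(v)\|^2\le C\ell\,r\,m^\gamma .
$$

*Proof.* The matrix $e^{-tL_U}$ is the kernel of the random walk with jump rates $A$, killed on entering $U$. It is therefore symmetric, nonnegative, substochastic and entrywise at most $e^{-tL}$.

Consider one execution of step 2. Put $u=f/\|f\|$ and $\vartheta=1/(4\sqrt m)$. The function $t'\mapsto\log\|e^{-t'L_U}\mathbf e_i\|^2$ is convex and vanishes at $0$. At $t$ it exceeds $-\log m$ and has derivative $-2\mathcal E(u)$. Also $\|f\|_1\le1$. Thus

$$
\mathcal E(u)\le\frac{\log m}{2t},\qquad\|u\|_1\le\sqrt m .
$$

It follows that $B=\{u>\vartheta\}$ has at most $4m$ sites, and that $\|\min(u,\vartheta)\|^2\le\vartheta\|u\|_1\le1/4$. Hence $\|(u-\vartheta)_+\|\ge1/2$. So $B$ is nonempty and

$$
\lambda(B)\le4\mathcal E(u)\le S/q .
$$

The sets produced are disjoint. If $q$ of them are produced, then $\mathcal N_\gamma\ge q(4m)^{-\gamma}\ge r$. This proves the first claim.

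At termination, every column of $e^{-tL_U}$ has squared norm at most $1/m$. Cauchy–Schwarz gives $W(v,i)\le1/m$. Since $q\le5rm^\gamma$,

$$
\sum_{v,i}W(v,i)\|\beta(i)-\beta(v)\|^2\le2\sum_j\beta_j^\top(I-e^{-2tL})\beta_j\le4tS\le C\ell\,rm^\gamma .
$$

It remains to bound the missing mass. This is zero if $U$ is empty. Otherwise, let $\sigma_U$ be the hitting time of $U$, and put $h(v)=\mathrm E_v\exp(-\sigma_U/2t)$. Then

$$
1-\sum_iW(v,i)=\Pr\nolimits_v(\sigma_U\le2t)\le3h(v).
$$

Let $Q=I+2tL$. The vector $Qh$ vanishes outside $U$. On $U$ it is nonnegative and $h=1$. So for any $z$ with $z\ge1$ on $U$,

$$
\mathbf 1^\top h=\mathbf 1^\top Qh=h^\top Qh\le z^\top Qh .
$$

Cauchy–Schwarz now gives $\mathbf 1^\top h\le z^\top Qz$.

Take $z$ to be the pointwise maximum of the vectors $u/\vartheta$ from step 2. Each of these has $Q$-form at most $16m(1+\log m)$. The squared norm and the energy of a pointwise maximum are at most the corresponding sums. Hence $z^\top Qz\le16qm(1+\log m)$, which completes the proof. ∎

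Define the truncated oscillation

$$
\omega_s(v)=\min\Big\{\Big(\sum_iW_s(v,i)\|\beta(i)-\beta(v)\|^2\Big)^{1/2},\ m_s^{-1/2}\Big\}
$$

when $\sum_iW_s(v,i)\ge1/2$. Otherwise set $\omega_s(v)=m_s^{-1/2}$.

Let $s_v$ be the first level at which $\omega_s(v)=m_s^{-1/2}$. We have $1\le s_v\le\bar s$, because $W_0=I$ and all row sums of $W_{\bar s}$ are below $1/2$.

Lemma 1 gives $\sum_v\omega_s(v)^2\le C\ell\,rm_s^\gamma$. By Cauchy–Schwarz over the levels,

$$
b_v:=\sum_sm_s^{-\gamma/2}\omega_s(v)\quad\text{satisfies}\quad\sum_vb_v^2\le C\ell^3r.\tag{A.2}
$$

### A.2. The pilot

Put $J_i=\mathrm E\{f_i(0\mid X_i)X_iX_i^\top\}$, so that $8\kappa I\preceq J_i\preceq CI$.

**Lemma 2.** *There is an event $\mathcal G\in\mathcal F$ of probability at least $1-n^{-2}$ on which, for all $v$, $s$ and folds $I$,*

$$
\Big|\sum_i\{w_s^I-W_s\}(v,i)\Big|+\Big\|\sum_i\{w_s^I-W_s\}(v,i)J_i\Big\|\le C\ell^{3/2}m_s^{-1/2},\tag{A.3}
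$$

*and $\|\tilde\beta(v)-\beta(v)\|\le a_{s_v}$.*

*Proof.* Since $\sum_iW_s(v,i)^2\le1/m_s$, (A.3) follows from Hoeffding's inequality for the labels and a union bound. Condition on labels satisfying it. We claim that, with probability at least $1-n^{-3}$,

$$
\|\tilde\theta_s(v)-\beta(v)\|\le\ell^2m_s^{-1/2}\quad\text{for all }v\text{ and }s<s_v.\tag{A.4}
$$

This is trivial if $m_s\le\ell^4/4$. Otherwise the weights $w_i=w_s^{I_0}(v,i)$ have sum in $[1/3,2]$, and $\sum_iw_i\|\beta(i)-\beta(v)\|^2\le C\ell/m_s$.

For $\|\theta\|_1\le1$ we have $|X_i^\top(\theta-\beta(i))|\le2$. Knight's identity [23] and Assumptions 1–2 then give

$$
c\|\theta-\beta(i)\|^2\le\mathrm E\{\rho_\tau(Y_i-X_i^\top\theta)-\rho_\tau(\varepsilon_i)\}\le C\|\theta-\beta(i)\|^2 .
$$

Let $Z(\theta)=\sum_iw_i\{\rho_\tau(Y_i-X_i^\top\theta)-\rho_\tau(Y_i-X_i^\top\beta(v))\}$. It follows that

$$
\mathrm EZ(\theta)\ge c\|\theta-\beta(v)\|^2-C\ell/m_s .
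$$

The $i$th summand of $Z$ is $Cw_i$-Lipschitz and vanishes at $\beta(v)$. Apply Hoeffding's inequality on an $n^{-2}$-net of the $\ell_1$ ball. With probability at least $1-n^{-5}$, for all $\theta$ in the ball,

$$
|Z(\theta)-\mathrm EZ(\theta)|\le C\ell^{3/2}m_s^{-1/2}\|\theta-\beta(v)\|+Cn^{-2}.
$$

Since $Z(\tilde\theta_s(v))\le0$, this and a union bound prove (A.4).

By (A.4), level $s_v-1$ passes the comparison that defines the pilot. Hence

$$
\|\tilde\beta(v)-\beta(v)\|\le3\ell^2m_{s_v-1}^{-1/2}\le a_{s_v}.\qquad∎
$$

### A.3. One correction step

From now on, condition on $\mathcal F$ and work on $\mathcal G$. Fix $v$, and write

$$
\Delta=\beta(v)-\tilde\beta(v),\qquad \omega_s=\omega_s(v),\qquad o_s=\sqrt\ell\,\omega_s .
$$

At every active level,

$$
a_s\le a_s^\gamma\le\ell^{-2},\qquad a_{s+1}=a_s/\sqrt\ell,\qquad\|d_s\|\le a_s/\kappa.\tag{A.5}
$$

For an active level $s<s_v$, put $w_i=w_s^{I_s}(v,i)$ and

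$$
\bar J_s=\sum_iw_iJ_i,\qquad\bar J_{s,s'}=\sum_iw_i\mathrm EH_{i,s'},\qquad
\bar g_s=\sum_iw_i\mathrm E\{X_i\psi_\tau(\tilde\varepsilon_i)\},\qquad\bar M_s=\mathrm EM_s .
$$

These four quantities are $\mathcal F$-measurable. Let $\mathcal F_{s+1}$ be generated by $\mathcal F$ and the folds of levels above $s$. Put $\xi_s=d_s-\mathrm E(d_s\mid\mathcal F_{s+1})$.

**Lemma 3.** *For active $s<s_v$ and $s'>s$,*

$$
\begin{aligned}
\|\bar g_s-\bar J_s\Delta\|&\le C(o_s+\|\Delta\|^{1+\gamma}),\\
\|\bar J_{s,s'}-\bar J_s\|&\le C(a_{s'}^\gamma+\|\Delta\|^\gamma+o_s^\gamma),\\
\|\bar M_s-\bar J_s^{-1}\|&\le Ca_s^\gamma .
\end{aligned}\tag{A.6}
$$

*Moreover, for some $\eta_s$ with $\|\eta_s\|\le n^{-3}$,*

$$
d_s=\bar M_s\Big(\bar g_s-\sum_{s'>s}\bar J_{s,s'}d_{s'}\Big)+\xi_s+\eta_s.\tag{A.7}
$$

*Proof.* By (A.3), the weights sum to a number in $[1/3,2]$. Thus $\frac83\kappa I\preceq\bar J_s\preceq CI$. Jensen's inequality gives

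$$
\sum_iw_i\|\beta(i)-\beta(v)\|^\alpha\le Co_s^\alpha\quad(0\le\alpha\le2).
$$

Also $\|\Delta\|$ and $o_s$ are at most $a_s/\sqrt\ell$.

Let $x_i=\beta(i)-\tilde\beta(v)$, so that $\tilde\varepsilon_i=\varepsilon_i+X_i^\top x_i$. Assumption 2 gives

$$
\mathrm E\{X_i\psi_\tau(\tilde\varepsilon_i)\}=J_ix_i+O(\|x_i\|^{1+\gamma}),\qquad
\mathrm EH_{i,s'}=J_i+O(a_{s'}^\gamma+\|x_i\|^\gamma).
$$

Summing with weights $w_i$ proves the first two bounds in (A.6).

Let $\hat J$ be the argument of $\operatorname{Inv}$ in $M_s$. The same calculation for the fold $I_s'$, together with (A.3), gives $\mathrm E\hat J=\bar J_s+O(a_s^\gamma)$. Since $\mathrm E\|H_{i,s}\|^2\le C/a_s$,

$$
\mathrm E\|\hat J-\mathrm E\hat J\|^2\le\frac{C\ell^2}{m_sa_s}\le a_s .
$$

The map $\operatorname{Inv}$ is bounded. It agrees with matrix inversion within distance $\kappa$ of $\mathrm E\hat J$, because $\mathrm E\hat J\succeq2\kappa I$. Its first-order Taylor remainder at $\mathrm E\hat J$ is therefore at most $C\|\hat J-\mathrm E\hat J\|^2$ everywhere. The linear term has mean zero, so $\bar M_s=(\mathrm E\hat J)^{-1}+O(a_s)$. This proves the third bound.

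Finally, by (A.5) and (A.6),

$$
\|\mathrm E(g_s\mid\mathcal F_{s+1})\|=\Big\|\bar g_s-\sum_{s'>s}\bar J_{s,s'}d_{s'}\Big\|\le Ca_s/\sqrt\ell\le a_s/2.\tag{A.8}
$$

Since $\|H_{i,s'}d_{s'}\|\le C$, the $i$th summand of $g_s$ has norm at most $C\ell^2W_s(v,i)$. By Hoeffding's inequality, clipping has conditional probability at most

$$
C\exp(-ca_s^2m_s/\ell^4)=C\exp(-c\ell^2).
$$

As $\|g_s\|\le C\ell^2$, clipping changes the conditional mean by $O(n^{-4})$. Given $\mathcal F_{s+1}$, the matrix $M_s$ is independent of $g_s$ and has mean $\bar M_s$. This proves (A.7). ∎

### A.4. Proof of Theorem 2

We construct the decomposition row by row and show that $\|e(v)\|\le C\ell^{17/2}b_v$. The bound on $\|e\|^2$ then follows from (A.2).

Suppose first that no level below $s_v$ is active. Then $m_{s_v}^\gamma\le\ell^{11}$. By Lemma 2 and (A.5),

$$
\|\hat\beta(v)-\beta(v)\|\le Ca_{s_v}=C\ell^3\omega_{s_v}\le C\ell^{17/2}b_v .
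$$

In this case set $\zeta(v)=0$. When $\gamma=0$, this covers every site.

Otherwise let $s_*<s_v$ be the lowest active level, so $m_{s_*}^\gamma\le\ell^{11}$. Split $d_s=d_s'+d_s''$ by setting $d_s''=0$ for $s\ge s_v$ and

$$
d_s''=-\bar M_s\sum_{s'>s}\bar J_{s,s'}d_{s'}''+\xi_s\qquad(s_*\le s<s_v).\tag{A.9}
$$

Then $d_s'$ satisfies (A.7) without the term $\xi_s$. Put

$$
\zeta(v)=\sum_sd_s'',\qquad e(v)=\sum_sd_s'-\Delta .
$$

*The remainder.* Downward induction, using the calculation in (A.8), gives $\|d_s'\|\le a_s/\kappa$ at all active levels. Let

$$
\epsilon_s=\Big\|\sum_{s'\ge s}d_{s'}'-\Delta\Big\|,\qquad
\Gamma=a_{s_v}^{1+\gamma}+\sum_{s_*\le s<s_v}a_s^\gamma\|d_s'\| .
$$

Multiply the recursion for $d_s'$ by $\bar M_s^{-1}=\bar J_s+O(a_s^\gamma)$, and apply (A.6). For $s_*\le s<s_v$,

$$
\epsilon_s\le C\Big\{o_s+\|\Delta\|^{1+\gamma}+n^{-3}+\sum_{s'\ge s}\big(a_{s'}^\gamma+\|\Delta\|^\gamma+o_s^\gamma\big)\|d_{s'}'\|\Big\}.
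$$

For any $x\ge0$, separate the levels with $a_{s'}\ge x$ from the others. The remaining $a_{s'}$ form a geometric sequence below $x$, so

$$
\sum_{s'}x^\gamma\|d_{s'}'\|\le\sum_{s'}a_{s'}^\gamma\|d_{s'}'\|+Cx^{1+\gamma}.
$$

Apply this with $x=\|\Delta\|\le a_{s_v}$ and with $x=o_s\le1$. The levels $s'\ge s_v$ contribute at most $Ca_{s_v}^{1+\gamma}$ to the sum on the right, and $n^{-3}\le a_{s_v}^{1+\gamma}$. Hence

$$
\epsilon_s\le C(\ell^3\omega_s+\Gamma).\tag{A.10}
$$

This also holds at $s=s_v$, because $\epsilon_{s_v}\le Ca_{s_v}=C\ell^3\omega_{s_v}$.

Now insert $\|d_s'\|\le\epsilon_s+\epsilon_{s+1}$ into the definition of $\Gamma$. We have $\sum_{s\ge s_*}a_s^\gamma\le1/\ell$, and $a_s^\gamma\le\ell^3m_s^{-\gamma/2}\le\ell^{7/2}m_{s+1}^{-\gamma/2}$. Therefore

$$
\Gamma\le C\ell^{13/2}b_v+C\Gamma/\ell,
$$

and so $\Gamma\le C\ell^{13/2}b_v$. Since $\omega_{s_*}\le\ell^{11/2}b_v$, (A.10) gives

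$$
\|e(v)\|=\epsilon_{s_*}\le C\ell^{17/2}b_v .
$$

*The noise.* Put $\theta_s=\sum_{s'\ge s}d_{s'}''$. Equation (A.9) becomes

$$
\theta_s=\xi_s+\sum_{s'>s}(I-\bar M_s\bar J_{s,s'})(\theta_{s'}-\theta_{s'+1}).
$$

By (A.5) and (A.6), each matrix in this sum has norm at most $C\ell^{-2}$. For arbitrary inputs $\xi_s$, the solution therefore satisfies $\max_s\|\theta_s\|\le2\max_s\|\xi_s\|$. By linearity,

$$
\zeta(v)=\sum_s\Lambda_s(v)\xi_s(v),
$$

where the matrices $\Lambda_s(v)$ are $\mathcal F$-measurable and have operator norm at most $2$. We set $\Lambda_s(v)=0$ unless $s$ is active and $s<s_v$.

Fix $u\in\mathbb R^{n\times p}$ and an active level $s$, and condition on $\mathcal F_{s+1}$.

- Changing observation $i\in I_s$ changes $g_s$ at site $v$, and hence $d_s(v)$, by at most $C\ell^2W_s(v,i)$.
- Changing observation $i\in I_s'$ changes $\hat J$ by at most $C\ell W_s(v,i)/a_s$. The map $\operatorname{Inv}$ is Lipschitz in Frobenius norm, and the clipped score has norm at most $a_s$. So $d_s(v)$ changes by at most $C\ell W_s(v,i)$.

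Thus $\sum_vu(v)^\top\Lambda_s(v)d_s(v)$ has bounded differences $c_i=C\ell^2\sum_v\|u(v)\|W_s(v,i)$. Since $W_s$ has operator norm at most $1$, we have $\sum_ic_i^2\le C\ell^4\|u\|^2$. Applying (A.1) successively to the at most $\ell$ levels proves the moment generating function bound. ∎

### A.5. Proof of Theorem 1: the upper bound

It suffices to prove (ii). The definition of $k_*$ gives $\sqrt{k_*}\le\mathcal D$. If $k_*<n$, it also gives $S/\mu_{k_*+1}\le\mathcal D$. Hence $x=\Pi\beta_j$ satisfies

$$
\|\delta_j\|^2-\mathcal D\le\|x\|^2\le\|\delta_j\|^2 .
$$

Given $\mathcal F$, the two runs are independent. Apply Theorem 2 to each run, conditionally on the other. With probability at least $1-1/n$, the event $\mathcal G$ holds and, for all $j$,

$$
\begin{aligned}
\|\Pi\zeta_j^{(1)}\|&\le C\ell^3\sqrt{k_*},\\
|\langle\Pi\hat\beta_j^{(1)},\zeta_j^{(2)}\rangle|&\le C\ell^3\|\Pi\hat\beta_j^{(1)}\|,\\
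|\langle x+\Pi e_j^{(2)},\zeta_j^{(1)}\rangle|&\le C\ell^3\|x+\Pi e_j^{(2)}\| .
\end{aligned}
$$

The statistic $T_j$ is the sum of the last two inner products and $\langle x+\Pi e_j^{(1)},x+\Pi e_j^{(2)}\rangle$. Therefore

$$
\big|T_j-\|x\|^2\big|\le\tfrac12\|x\|^2+C\ell^{20}(r+\mathcal D).
$$

Rule (1) thus accepts when $\delta_j=0$, and rejects when $\|\delta_j\|^2\ge5\ell^{21}(r+\mathcal D)$. Finally, $r+\mathcal D\le2(\mathcal D+\mathcal N_\gamma)$. ∎

### A.6. Proof of Theorem 1: the lower bound

For each term we construct a mixture of null laws and a mixture of alternative laws at total variation distance below $1/2$. No test then has error sum at most $1/2$.

*A family of laws.* Let $X_{i2}=1$, and let the other covariates be independent random signs. Put $c_0=\min\{\tau,1-\tau\}/4$. Let $F_0$ have $\tau$-quantile zero and a trapezoidal density equal to $c_0$ on $[-2,2]$. The slopes of this density are at most $c_0/4$ in absolute value.

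Fix a smooth function $G$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Give $Y_i$ the conditional distribution function

$$
F_0(y)+c_0G(y)z_i(y),\tag{A.11}
$$

where the smooth function $z_i$ may depend on $X_{i1}$.

Suppose that $|z_i|$, $|z_i'|$ and the $\gamma$-Hölder constant of $z_i'$ are at most a small constant $\eta$. Then (A.11) has a continuous density, and its $\tau$-quantile is the unique solution of $y+z_i(y)=0$. After centering at this quantile, the law satisfies Assumption 2.

*The term $\mathcal D$.* If $\mathcal D=1$ there is nothing to prove. Otherwise let $k\ge2$ attain the maximum defining $\mathcal D$. Put $a^2=c\mathcal D/(k\ell)$, and take

$$
\beta_1=a\sum_{k'=2}^k\sigma_{k'}\phi_{k'}
$$

with independent random signs $\sigma_{k'}$. Set the other coefficients to zero.

For small $c$, we have $\mathcal E(\beta_1)\le S$. Hoeffding's inequality gives $\|\beta_1\|_\infty\le\eta$ with probability at least $0.99$. Condition the prior on this event, and take $z_i=-X_{i1}\beta_1(i)$.

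The likelihood ratio with respect to $\beta=0$ is $\prod_i\{1+\beta_1(i)V_i\}$, where $V_i=-X_{i1}G'(Y_i)$. Under the null, the $V_i$ are independent and centered, with a common variance $\nu\le C$. Let $\beta_1$ and $\beta_1'$ be independent draws from the unconditioned prior. The second moment of the mixed likelihood ratio is at most

$$
0.99^{-2}\,\mathrm E\exp(\nu\langle\beta_1,\beta_1'\rangle)\le0.99^{-2}\exp(\nu^2a^4k/2)\le1.1 .
$$

The total variation distance is therefore below $1/2$. Hence $R_*\ge a^2(k-1)\ge c\mathcal D/(2\ell)$.

*The term $\mathcal N_\gamma$.* Take sets $B_a$ attaining $\mathcal N_\gamma$, and nonnegative unit vectors $u_a$ attaining $\lambda(B_a)$. Powers of $u_a$ are taken entrywise. Jensen's inequality gives $\|u_a^{1+\gamma}\|^2\ge|B_a|^{-\gamma}$.

Choose deterministic signs $\sigma_a$ greedily, so that

$$
\Big|\sum_a\sigma_a\|u_a^{1+\gamma}\|_1\Big|\le\max_a\|u_a^{1+\gamma}\|_1\le\sqrt n.\tag{A.12}
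$$

Let $\chi$ be smooth and $2$-periodic, with $\chi(0)=0$ and $\chi=1$ on $[1/2,3/2]$. Put $K=2\ell$, and fix a constant $\eta'$ much smaller than $\eta$. For $i\in B_a$, put $x_i=\eta'u_a(i)/K$. Given integers $N_a\in\{0,\dots,K\}$, define

$$
z_i(y)=-N_ax_i+\sigma_a\eta'\,\mathbf 1\{X_{i1}=1\}\,x_i^{1+\gamma}\chi(y/x_i).
$$

Set $z_i=0$ if $x_i=0$ or if $i$ lies in no $B_a$. The function $x_i^\gamma\chi'(y/x_i)$ is bounded and has bounded $\gamma$-Hölder constant, so $z_i$ is allowed in (A.11).

The conditional quantile equals $N_ax_i$, except when $N_a$ is odd and $X_{i1}=1$. In that case it equals $N_ax_i-\sigma_a\eta'x_i^{1+\gamma}$. The model therefore holds with

$$
\beta_1(i)=-\tfrac12\sigma_a\eta'x_i^{1+\gamma}\,\mathbf 1\{N_a\text{ odd}\},\qquad\beta_2(i)=N_ax_i+\beta_1(i),
$$

and with all other coefficients zero.

On $B_a$, both fields are $C\eta'$-Lipschitz functions of $u_a$ that vanish at zero. For vectors with disjoint supports, $\mathcal E(\sum_af_a)\le2\sum_a\mathcal E(f_a)$, because an edge meets at most two supports. The total energy is thus at most $C\eta'^2\sum_a\lambda(B_a)\le S$. Also $\|\beta(i)\|_1\le C\eta'\le1$, so Assumption 3 holds.

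Draw the $N_a$ independently from the binomial law $\mathrm{Bin}(K,1/2)$. Condition all of them to be even under the null, and all to be odd under the alternative. Under the null, $\beta_1=0$. Under the alternative, $\beta_1$ is one fixed vector, and (A.12) gives

$$
\|\delta_1\|^2\ge cK^{-4}(\mathcal N_\gamma-1).
$$

The even and odd laws have equal moments of every order $k<K$, since $\sum_N(-1)^N\binom KN N^k=0$ for these $k$.

On $B_a$, the density (A.11) is affine in $N_a$. The likelihood ratio with respect to $N_a=0$ is therefore

$$
\prod_{i\in B_a}(1+N_ax_iV_i)=\sum_kN_a^kP_k .
$$

Under $N_a=0$, these $V_i$ are independent, centered and bounded by $C$. The $P_k$ are the elementary symmetric polynomials in the $x_iV_i$. They are orthogonal, and

$$
\mathrm EP_k^2\le\Big(C^2\sum_{i\in B_a}x_i^2\Big)^k=(C\eta'/K)^{2k}.
$$

The squared $L^2$ distance between the two mixed likelihood ratios on $B_a$ is consequently at most

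$$
\sum_{k\ge K}(C\eta')^{2k}\le2\cdot4^{-K}.
$$

Both mixtures are products over the sets $B_a$, and there are at most $n$ sets. Their total variation distance is at most $n2^{-K}<1/2$. Hence $R_*\ge c\ell^{-4}(\mathcal N_\gamma-1)$. Together with the bound for $\mathcal D$, this proves the lower bound in (i). ∎

### A.7. Proofs of the corollaries

*Corollary 3.* Suppose an estimator has squared error at most $R$ with probability $3/4$. Reject when its centered first column has norm above $\sqrt R$. This test has error sum at most $1/2$ at every squared radius above $4R$, so $R_*\le4R_{\rm est}$.

For $\gamma=0$, Theorem 2 gives $R_{\rm est}\le C\ell^{20}(1+\mathcal N_0)$. Theorem 1 gives $1+\mathcal N_0\le C\ell^4(1+R_*)$. ∎

*Corollary 4.* In this proof, $\lesssim$, $\gtrsim$ and $\approx$ hide powers of $\ell$. All weighted degrees are $\lesssim1$.

Consider a box of cells with comparable side lengths, and a set $B$ containing at most half of its sites. We claim that the weight of edges leaving $B$ within the box is $\gtrsim|B|^{1-1/d}$.

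If $B$ misses a small fixed fraction of the cells, apply the edge-isoperimetric inequality for grids [24] to the cells that meet $B$. A set of $m$ cells that misses a fixed fraction of the box has at least $cm^{1-1/d}$ boundary edges. Otherwise, a fixed fraction of the cells meet both $B$ and its complement, and each such cell contributes an edge. This proves the claim.

Cheeger's inequality [25] bounds both Dirichlet eigenvalues and spectral gaps below by the squared isoperimetric ratio divided by twice the maximum degree. It yields two bounds:

- $\lambda(B)\gtrsim|B|^{-2/d}$ whenever $|B|\le n/2$;
- a box with $m$ sites has spectral gap $\gtrsim m^{-2/d}$.

Conversely, tent functions on disjoint cubes give $\gtrsim n/m$ disjoint sets of size $\lesssim m$ with $\lambda\lesssim m^{-2/d}$. For $m\lesssim1$, singletons do the same.

These test functions and the degree bound give $\mu_k\lesssim(k/n)^{2/d}$. Dividing the graph into fewer than $k$ boxes, each with $\lesssim n/k$ sites, gives the reverse bound for $k\ge2$. Hence

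$$
\mathcal D\approx n^{\min\{d/(d+4),\,1/2\}}.
$$

In the definition of $\mathcal N_\gamma$, at most one set has more than $n/2$ sites. Group the others by dyadic size. The bounds above give

$$
1+\mathcal N_\gamma\approx1+\max_{1\le m\le n}m^{-\gamma}\min\{n/m,\ Sm^{2/d}\}
\approx1+n^{1-2(1+\gamma)/(d+2)}+n^{1-2/d}.
$$

For $d>4$, the last term dominates $n^{d/(d+4)}$. The stated formula now follows from Theorem 1. ∎
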